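# Multilevel Sample Approximation and the Complexity of Chance Constrained Linear Programs in Probability Measure Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen and Ito approximate a chance-constrained linear program in probability measure space by testing $S$ sampled decisions against $N$ sampled scenarios, and prove convergence as $S,N\to\infty$. In dimension $n$, accuracy $\varepsilon$ costs their scheme at least order $\varepsilon^{-(n+2)}$ constraint evaluations in the worst case. This paper gives a multilevel version that converges under weaker regularity assumptions and is exactly feasible, with prescribed confidence, at finite sample size. If the constraint has smoothness $s\ge1$ in the decision and its value has a uniformly bounded density, the cost exponent drops to $\max\{2,1+(n-1)/s\}$. We prove that no algorithm has a smaller exponent. For Lipschitz constraints and $n\ne2$, the complexity at confidence $1-\rho$ is $\Theta(\varepsilon^{-\max\{2,n\}}\ln(1/\rho))$.

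## 1 Introduction

Consider a nonempty compact set $\mathcal X$, scaled to lie in $[0,1]^n$, with the maximum norm $\|\cdot\|$. Write $M(\mathcal X)$ for its Borel probability measures. Let $\delta$ be a random element with law $\mathbb P$, and let $h(x,\delta)\in\mathbb R^m$ be measurable in $\delta$. Put
$$\bar h=\max_i h_i,\qquad F(x)=\mathbb P\{\bar h(x,\delta)\le0\}.$$
For a cost $J$ and a level $\alpha\in(0,1)$, we study
$$\bar{\mathcal J}_\alpha:=\min_{\mu\in M(\mathcal X)}\int J\,d\mu\quad\text{s.t.}\quad\int F\,d\mu\ge1-\alpha.\tag{$P_\alpha$}$$

**Assumption 1.**

- (a) $J$ and every $h(\cdot,\delta)$ are $L$-Lipschitz on $\mathcal X$, for a known $L>0$.
- (b) $\mathbb P\{\bar h(x,\delta)=0\}=0$ for every $x\in\mathcal X$.
- (c) $F(x_0)\ge1-\alpha+\sigma$ for some $x_0\in\mathcal X$ and $\sigma>0$.

Define $\omega(t)=\sup_{x\in\mathcal X}\mathbb P\{|\bar h(x,\delta)|\le t\}$. Then $\omega(t)\to0$ as $t\downarrow0$. Otherwise, compactness and (a) would give $x_j\to x$ and $t_j\to0$ with $\mathbb P\{|\bar h(x,\delta)|\le t_j+L\|x_j-x\|\}$ bounded away from zero, contrary to (b). Moreover, (a) gives
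$$|F(x)-F(x')|\le\omega(L\|x-x'\|),\tag{1}$$
so $F$ is continuous.

The next assumption fixes a smoothness order $s\ge1$. It imposes nothing when $s=1$. Put $k=\lceil s\rceil-1$.

**Assumption 2.** If $s>1$, every $h(\cdot,\delta)$ is defined, $L$-Lipschitz and $C^k$ on $[0,1]^n$. Its partial derivatives of order $k$ are Hölder continuous with exponent $s-k$ and constant $L$.

For rates, we also use the following condition. It holds when the $h_i(x,\delta)$ have densities bounded uniformly in $x$.

**Assumption 3.** $\omega(t)\le\kappa t$ for all $t>0$.

Throughout,
$$d=\frac{n-1}{s},\qquad p=\max\{2,1+d\}.$$

### 1.1 Motivation

Problem $P_\alpha$ describes the choice of a randomized open-loop policy under a joint safety requirement. Shen and Ito [11] restrict $\mu$ to $S$ uniformly sampled candidates and replace $F$ by its empirical mean over $N$ scenarios. Their Theorem 2 states that, with probability 1, the limit inferior of the approximate values is $\bar{\mathcal J}_\alpha$ and the solutions are feasible in the limit. It gives no rate.

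Their linear program is built from $SN$ evaluations of $h$, each of which is a simulation in control applications. They leave the growth of this effort with the dimension as an open issue. We ask how much of the effort can be avoided and how much belongs to the problem itself.

### 1.2 Related Works

Later work on $P_\alpha$ shows that two atoms suffice for optimality [12, 13]. It also treats a smoothed sample approximation of the two-atom problem [13] and policies for Markov decision processes [12]. For deterministic decisions, Luedtke and Ahmed [9] obtain finite-sample feasibility by a Lipschitz covering, and Dumouchelle et al. [3] certify candidates on a common validation sample. To our knowledge, the number of constraint evaluations needed to solve $P_\alpha$ globally has not been determined.

Our method uses several known ideas.

- Multilevel estimation of parametric integrals goes back to Heinrich and Sindambiwe [6], who treat smooth integrands. See [2] for extensions that include nonsmooth payoffs.
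- Elfverson, Hellman and Målqvist [4] estimate a single failure probability by refining a realization only while its sign is uncertain. If one realization of accuracy $\varepsilon$ costs $\varepsilon^{-q}$ with $q\ne2$, their method costs $O(\varepsilon^{-\max\{2,q\}})$.
- Bachoc, Cesari and Gerchinovitz [1] locate the level set of one deterministic function by bisection and local approximation.
- Our screening step adapts the median elimination of Even-Dar, Mannor and Mansour [5].

The lower bound uses the classical techniques of hidden bumps [10] and change of measure [8].

### 1.3 Overview of Proposed Method and Contributions

We keep the linear program of [11] and change its constraint coefficients. Many scenarios are examined on coarse cells and few on fine cells. A cell is refined only where the sign of the constraint is still undecided. The contributions are as follows.

1. Theorem 1 gives the conclusions of [11, Theorem 2] for the new program, strengthened to a full limit, a finite-sample error bound and exact feasibility. For $s=1$, its hypotheses follow from those of [11], provided $L$ is known. It needs neither differentiability nor densities.
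2. Theorem 2 lowers the cost exponent from at least $n+2$ to $p$ under Assumptions 2 and 3. In the Lipschitz case, the product of the two sample sizes $\varepsilon^{-n}$ and $\varepsilon^{-2}$ is replaced by their sum, up to logarithms when $n=2$.
3. Theorem 3 shows that $p$ is optimal for all $n$ and $s$.

Approximating one function $h(\cdot,\delta)$ costs $\varepsilon^{-n/s}$, so [4] might suggest the exponent $\max\{2,n/s\}$. Theorem 3 rules this out whenever $1<s<n-1$.

Section 2 states the results and Section 3 proves them. Section 4 works out the cost of the original scheme, and Section 5 lists the remaining gaps.

## 2 Main Results

### 2.1 Multilevel Sample-based Approximation

Let $\mathcal Q_\ell$, $\ell\ge0$, be the nested partitions of $[0,1]^n$ into $2^{n\ell}$ dyadic cubes. For each cube $Q$ meeting $\mathcal X$, fix $c_Q\in Q\cap\mathcal X$.

For $x\in Q\cap\mathcal X$ with $Q\in\mathcal Q_\ell$, define a surrogate $H_\ell(x,\delta)$ as follows.

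- If $s=1$, let $H_\ell(x,\delta)=\bar h(c_Q,\delta)$. We call $c_Q$ the node of $Q$.
- If $s>1$, let $Q^+\in\mathcal Q_{\lceil\ell/s\rceil}$ contain $Q$. Interpolate each $h_i(\cdot,\delta)$ by a polynomial of coordinate degree at most $k$ at the $(k+1)^n$ equispaced nodes of the closure of $Q^+$. Let $H_\ell(x,\delta)$ be the largest of the $m$ interpolants at $c_Q$.

There is a constant $A=A(n,s)$ such that
$$|H_\ell(x,\delta)-\bar h(x,\delta)|\le t_\ell:=AL2^{-\ell}.\tag{2}$$
For $s=1$, take $A=1$. For $s>1$, a Taylor polynomial of degree $k$ has error at most $n^kL2^{-s\lceil\ell/s\rceil}\le n^kL2^{-\ell}$ on $Q^+$, and interpolation reproduces it. Hence $A=1+(1+\Lambda)n^k$ works, where $\Lambda$ is the scale-independent Lebesgue constant of the nodes.

Define
$$\tau(x,\delta)=\inf\{\ell:|H_\ell(x,\delta)|>t_\ell\},\qquad Z_\ell(x,\delta)=\mathbf 1\{\tau(x,\delta)=\ell,\ H_\ell(x,\delta)<0\}.$$
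Thus $Z_\ell=1$ when level $\ell$ is the first to certify that the constraint holds.

Fix a set $\mathcal C\subset\mathcal X$ of $S$ candidates, an accuracy $\eta\in(0,1/2]$ and $\rho\in(0,1/8]$. Set
$$K=\lceil\log_2(1/\eta)\rceil,\qquad \ell_*=\min\Big\{K,\frac{\log_2S}{1+d}\Big\},\qquad b=\tfrac14\min\{1,|d-1|\}.$$
For $0\le\ell\le K$, let
$$w_\ell=\begin{cases}2^{-b\ell}+2^{-b|\ell-\ell_*|},&d\ne1,\\[2pt] 2^{-\ell/4}+(K+1)^{-1},&d=1,\end{cases}$$
$$u_\ell=\ln\frac1\rho+(n+1)(\ell+3),\qquad N_\ell=\Big\lceil\frac{u_\ell2^{-\ell}}{\eta^2w_\ell^2}\Big\rceil.\tag{3}$$
The sum of the $w_\ell$ is at most a constant $W=W(n,s)$. Since $u_{\ell+1}/u_\ell\le4/3$ and $w_\ell/w_{\ell+1}\le2^{1/4}$, we have $N_0\ge\dots\ge N_K$.

Draw independent scenarios $\delta^{(1)},\dots,\delta^{(N_0)}$. Scenario $j$ passes in order through the levels $\ell$ with $j\le N_\ell$. At level $\ell$, evaluate $h(\cdot,\delta^{(j)})$ only at the nodes of those cubes of $\mathcal Q_{\lceil\ell/s\rceil}$ that contain a candidate $x$ with $\tau(x,\delta^{(j)})\ge\ell$. The earlier levels identify these cubes. This computes, for every $x\in\mathcal C$,
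$$\hat q_\ell(x)=\frac1{N_\ell}\sum_{j=1}^{N_\ell}Z_\ell(x,\delta^{(j)}),\qquad \underline F(x)=\sum_{\ell=0}^K\Big(\hat q_\ell(x)-\sqrt{2u_\ell\hat q_\ell(x)/N_\ell}\Big)_+.$$

The approximate problem is the linear program
$$\hat{\mathcal J}_\alpha:=\min_{\mu\in M(\mathcal C)}\sum_{x\in\mathcal C}J(x)\mu(x)\quad\text{s.t.}\quad\sum_{x\in\mathcal C}\underline F(x)\mu(x)\ge1-\alpha.\tag{$P_\alpha^{\rm ml}$}$$
If it is feasible, we return an optimal vertex, which has at most two atoms. Otherwise we return any candidate.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let every point of $\mathcal X$ be within distance $r$ of $\mathcal C$. Put*
$$\beta=\omega(Lr)+\omega(2AL\eta)+4W\sqrt\eta .$$
*With probability at least $1-\rho$, both of the following hold.*

- *(a) Every feasible measure of $P^{\rm ml}_\alpha$ is feasible for $P_\alpha$.*
- *(b) If $\beta\le\sigma$, then $P^{\rm ml}_\alpha$ is feasible and $0\le\hat{\mathcal J}_\alpha-\bar{\mathcal J}_\alpha\le Lr+L\beta/\sigma$.*

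*Under Assumption 3, one may instead take $\beta=C(r+\eta)$, where $C=C(n,s,L,\kappa)$.*

*Under Assumptions 1 and 2 alone, consider a sequence of such programs with $r_\nu\to0$, $\eta_\nu\to0$ and $\sum_\nu\rho_\nu<\infty$. With probability 1, their values converge to $\bar{\mathcal J}_\alpha$, and their solutions are feasible for $P_\alpha$ for all large $\nu$.*

The theorem is proved in Section 3.1.

**Remark 1.** The candidates may be random and independent of the scenarios. Uniform candidates as in [11] have $r_\nu\to0$ almost surely whenever $\mathcal X$ is the closure of its interior. The construction does not use $\omega$, $\kappa$, $\sigma$ or $x_0$.

### 2.2 Cost of the Approximation

An *algorithm* knows $\mathcal X$, $J$, $\alpha$ and the constants in the assumptions. It may draw a scenario from $\mathbb P$ or evaluate $h$ at a pair $(x,\delta)$ of its choice. Each such call costs one unit, and other computation is not counted. The algorithm may be adaptive and randomized, and must stop almost surely.

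We take the candidates $c_Q$ with $Q\in\mathcal Q_K$. Then $r\le\eta$ and $S\le(2/\eta)^n$.

When $s=1$ and $n\ge3$, the following *screening* removes a logarithmic factor.

1. Group the candidates into bins by the value of $\lfloor J(x)/(L\eta)\rfloor$.
2. In round $i=1,\dots,\lceil\log_2(1/\eta)\rceil$, compute $\underline F$ on the surviving candidates with fresh scenarios. Use $\eta_i=2^{-i/12}\eta$ and $\rho_i=2^{-i}\rho$, recompute $K$ and $\ell_*$, and replace $u_\ell$ by
$$u_\ell=\ln(1/\rho_i)+6+|\ell-\ell_*|.\tag{4}$$
In each bin, keep the half with the largest values of $\underline F$, rounding up.
3. Solve $P_\alpha^{\rm ml}$ on the final survivors, with fresh scenarios and the parameters (3).

**Theorem 2.** *Let Assumptions 1–3 hold. There are $c,C>0$, depending only on $n,s,L,\kappa,\sigma$, with the following property. For $\varepsilon\in(0,1/2]$, $\rho\in(0,1/8]$ and $\eta=c\varepsilon$, the method without screening returns a measure $\hat\mu$ with at most two atoms such that, with probability at least $1-\rho$,*
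$$\int F\,d\hat\mu\ge1-\alpha,\qquad\int J\,d\hat\mu\le\bar{\mathcal J}_\alpha+\varepsilon.\tag{5}$$
*It draws at most $C\varepsilon^{-2}\ln(1/\rho)$ scenarios, and its expected cost is at most*
$$C\varepsilon^{-p}\times\begin{cases}\ln(1/\rho),&n<s+1,\\ \ln^3(1/\varepsilon)\,\ln(1/(\varepsilon\rho)),&n=s+1,\\ \ln(1/(\varepsilon\rho)),&n>s+1.\end{cases}$$
*If $s=1$ and $n\ge3$, the method with screening achieves (5) with probability at least $1-\rho$ at expected cost at most $C\varepsilon^{-n}\ln(1/\rho)$.*

The theorem is proved in Section 3.2.

### 2.3 Lower Bound

The lower bound holds even if a small constraint violation is allowed.

**Theorem 3.** *Let $\mathcal X=[0,1]^n$, $s\ge1$, $L\ge2$, $\kappa\ge6$ and $0<\sigma\le\alpha<1$. There are $c,\varepsilon_0>0$, depending only on $n,s,\alpha$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $0<\rho\le1/8$. Suppose that, on every instance satisfying Assumptions 1–3, an algorithm returns with probability at least $1-\rho$ a measure $\mu$ with*
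$$\int F\,d\mu\ge1-\alpha-\varepsilon,\qquad\int J\,d\mu\le\bar{\mathcal J}_\alpha+\varepsilon.\tag{6}$$
*Then on some instance it makes, in expectation, at least $c\varepsilon^{-2}\ln(1/\rho)$ draws and at least $c\varepsilon^{-1-(n-1)/s}\ln(1/\rho)$ evaluations.*

The theorem is proved in Section 3.3. Combining it with Theorem 2 gives the complexity of the problem.

**Corollary 1.** *In the setting of Theorem 3, the least worst-case expected cost of achieving (5) has exponent $p$ in $1/\varepsilon$ for all $n$ and $s$. It is*
$$\Theta\big(\varepsilon^{-p}\ln(1/\rho)\big)$$
*if $n<s+1$, if $s=1$ and $n\ge3$, or if $n>s+1$ and $\rho\le\varepsilon$.*

## 3 Proofs of Main Results

Constants $C$ may change from line to line. Until we substitute $\eta=c\varepsilon$, they depend only on $n,s,L,\kappa$. We write $\operatorname{kl}$ for the Bernoulli relative entropy.

### 3.1 Proof of Theorem 1

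Put $q_\ell(x)=\mathbb E Z_\ell(x,\delta)$. By (2),
$$\sum_{\ell=0}^KZ_\ell\le\mathbf 1\{\bar h\le0\}\le\sum_{\ell=0}^KZ_\ell+\mathbf 1\{\tau>K\},\qquad \{\tau>\ell\}\subset\{|\bar h|\le2t_\ell\}.\tag{7}$$
The partitions are nested, so $q_\ell$ and $\hat q_\ell$ are constant on $Q\cap\mathcal X$ for each $Q\in\mathcal Q_\ell$. Call $Q$ *good* if $N_\ell\operatorname{kl}(\hat q_\ell,q_\ell)\le u_\ell$ there. By the Chernoff bound for the two binomial tails [7], a cube fails to be good with probability at most $2e^{-u_\ell}$.

**Lemma 1.** *Let $u_\ell$ be given by (3) or (4). If the $K+1$ cubes containing $x$ are good, then*
$$0\le F(x)-\underline F(x)\le\omega(2AL\eta)+4W\sqrt\eta .$$
*Under Assumption 3, the right side may be replaced by $C_1\eta$, with $C_1=C_1(n,s,L,\kappa)$.*

*Proof.* Fix a level, drop its index, and put $v=u/N$. The second derivative of $\operatorname{kl}(\cdot,q)$ at $y$ is at least $1/y$. Goodness therefore gives
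$$(\hat q-q)^2\le2v\max\{\hat q,q\}.$$
The function $f(y)=(y-\sqrt{2vy})_+=\sqrt y\,(\sqrt y-\sqrt{2v})_+$ is nondecreasing. If $\hat q\ge q$, then
$$q\ge f(\hat q)\ge f(q)\ge q-\sqrt{2vq}.$$
If $\hat q<q$, then
$$q\ge f(\hat q)\ge\hat q-\sqrt{2vq}\ge q-\sqrt{8vq}.$$
Summing over the levels and using (7) and the definition of $N_\ell$ gives
$$0\le F(x)-\underline F(x)\le\omega(2t_K)+\sqrt8\,\eta\sum_{\ell=0}^Kw_\ell\sqrt{2^\ell q_\ell(x)}.$$
The first claim follows from $t_K\le AL\eta$ and $2^\ell q_\ell\le2/\eta$. Under Assumption 3, (7) gives $q_\ell\le\omega(2t_{\ell-1})\le4\kappa AL2^{-\ell}$ for $\ell\ge1$. Together with $q_0\le1$, this proves the second claim. ∎

**Lemma 2.** *There is a set $\mathcal Z\subset\mathcal X$ of at most four points, depending only on the instance, with the following property. Suppose that $\underline F\le F$ on $\mathcal C$, that $0\le\beta\le\sigma$, and that each $z\in\mathcal Z$ has a point $y_z\in\mathcal C$ with*
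$$J(y_z)\le J(z)+\gamma,\qquad\underline F(y_z)\ge F(z)-\beta.$$
*Then $P^{\rm ml}_\alpha$ is feasible and $0\le\hat{\mathcal J}_\alpha-\bar{\mathcal J}_\alpha\le\gamma+L\beta/\sigma$.*

*Proof.* The pairs $(\int F\,d\mu,\int J\,d\mu)$ form the convex hull of the compact planar set $\{(F(x),J(x)):x\in\mathcal X\}$. By Carathéodory's theorem, $P_\alpha$ has an optimal measure $\mu^*$ with at most three atoms. Let $\mathcal Z$ consist of these atoms and $x_0$.

Mix $\mu^*$ with the point mass at $x_0$, giving the latter weight $\beta/\sigma$. The mixture has $F$-integral at least $1-\alpha+\beta$. Since $J$ varies by at most $L$, its cost is at most $\bar{\mathcal J}_\alpha+L\beta/\sigma$. Moving each atom $z$ to $y_z$ gives a feasible measure of $P^{\rm ml}_\alpha$ and raises the cost by at most $\gamma$. The lower bound follows from $\underline F\le F$. ∎

*Proof (Theorem 1).* With the choice (3), all cubes are good except with probability at most
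$$\sum_{\ell\ge0}2^{n\ell}\cdot2e^{-u_\ell}\le2e^{-6}\rho\sum_{\ell\ge0}e^{-\ell}<\rho/100.\tag{8}$$
On this event, Lemma 1 gives $\underline F\le F$ on $\mathcal C$, which proves (a). For (b), let $y_z$ be a candidate nearest to $z$. By (1) and Lemma 1, the hypotheses of Lemma 2 hold with $\gamma=Lr$ and either stated value of $\beta$. The last assertion follows from $\omega(t)\to0$ and the Borel–Cantelli lemma. ∎

### 3.2 Proof of Theorem 2

**Lemma 3.** *Under Assumptions 1–3, with $u_\ell$ given by (3) or (4), the expected cost of computing $\underline F$ on $S$ candidates is at most*
$$C\eta^{-2}\sum_{\ell=0}^Ku_\ell w_\ell^{-2}\min\{2^{(d-1)\ell},S4^{-\ell}\}.\tag{9}$$
*If $d>1$, it is at most*
$$C\eta^{-2}\,2^{(d-1)\ell_*}\sum_{\ell=0}^Ku_\ell2^{-2b|\ell-\ell_*|}.\tag{10}$$

*Proof.* Both choices satisfy $u_\ell\ge6$ and $u_{\ell+1}/u_\ell\le4/3$, so $N_\ell$ is nonincreasing in both cases. Since $w_\ell\le2$ and $2^{-\ell}\ge\eta/2$, the number rounded up in (3) exceeds 1. Rounding thus costs at most a factor 2. Every scenario is evaluated at level 0, so it suffices to count evaluations.

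Fix a scenario and a level $\ell\ge1$. By (7), a candidate with $\tau\ge\ell$ has $|\bar h|\le4t_\ell$, an event of probability at most $C2^{-\ell}$. The expected number of cubes used is therefore at most $CS2^{-\ell}$.

For a second bound, suppose that $Q^+\in\mathcal Q_{\lceil\ell/s\rceil}$ is used. Lipschitz continuity gives
$$|\bar h(c_{Q^+},\delta)|\le4t_\ell+L2^{-\ell/s}\le C2^{-\ell/s}.$$
This has probability at most $C2^{-\ell/s}$, and there are at most $2^{n(\ell/s+1)}$ cubes. The expected number used is thus also at most $C2^{d\ell}$.

Both bounds are trivial at level 0, and each cube takes $(k+1)^n$ evaluations. Multiplying by $N_\ell$ and summing proves (9).

Now let $d>1$. For $0\le\ell\le K$,
$$\min\{2^{(d-1)\ell},S4^{-\ell}\}\le2^{(d-1)\ell_*}\,2^{-4b|\ell-\ell_*|}.$$
For $\ell\le\ell_*$, this follows from the first entry and $4b\le d-1$. For $\ell>\ell_*$, we have $S=2^{(1+d)\ell_*}$, and it follows from the second entry. Since $w_\ell^{-2}\le2^{2b|\ell-\ell_*|}$, we obtain (10). ∎

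*Proof (Theorem 2).*

**A. Without screening.** Theorem 1 with $r\le\eta$ gives (5) when $c$ is small enough. Since $w_0\ge1$, we have $N_0\le C\eta^{-2}\ln(1/\rho)$. For the cost, note that $u_\ell\le C\ln(1/(\eta\rho))$.

- If $d<1$, then $w_\ell^{-2}\le2^{(1-d)\ell/2}$. The sum in (9) is at most $\sum_\ell u_\ell2^{-(1-d)\ell/2}\le C\ln(1/\rho)$.
- If $d=1$, the sum in (9) is at most $(K+1)^3u_K$.
- If $d>1$, then $2^{\ell_*}\le2/\eta$, and (10) is at most $C\eta^{-1-d}\ln(1/(\eta\rho))$.

These are the three stated bounds.

**B. Cost with screening.** Let $s=1$ and $n\ge3$. Then $d=n-1$, $b=1/4$ and $2^{(d-1)\ell_*}\le S^{1-2/n}$. There are at most $1/\eta+2\le2/\eta$ nonempty bins. In every round $2^{-i}\ge\eta/2$, so the number of survivors after round $i$ satisfies
$$S_i\le2^{-i}(2/\eta)^n+2/\eta\le2^{1-i}(2/\eta)^n.$$
Condition on the earlier rounds. By (4), (10) and $1-2/n\ge1/3$, round $i$ has expected cost at most
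$$C\eta_i^{-2}S_{i-1}^{1-2/n}\ln(1/\rho_i)\le C\eta^{-n}2^{-i/6}\big(i+\ln(1/\rho)\big).$$
The sum over $i$ is at most $C\eta^{-n}\ln(1/\rho)$.

At most $C\eta^{-(n-1)}$ candidates reach the final step. By (10), its expected cost is at most
$$C\eta^{-n}\,\eta^{1-2/n}\ln(1/(\eta\rho))\le C\eta^{-n}\ln(1/\rho).$$

**C. Correctness with screening.** Condition on the rounds before $i$. Call a survivor $x$ *accurate* if $F(x)-C_1\eta_i\le\underline F(x)\le F(x)$ in round $i$. By Lemma 1 and (4), a given survivor is inaccurate with probability at most
$$2e^{-6}\rho_i\sum_\ell e^{-|\ell-\ell_*|}\le\frac{4e^{-6}}{1-e^{-1}}\rho_i<\frac{\rho_i}{60}.$$

Fix a bin, and let $x^*$ maximize $F$ among its survivors. By Markov's inequality and a union bound, with probability at least $1-\rho_i/20$, the point $x^*$ is accurate and fewer than half of the bin's survivors are inaccurate. On this event, either $x^*$ is kept, or some kept point $y$ is accurate and
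$$F(y)\ge\underline F(y)\ge\underline F(x^*)\ge F(x^*)-C_1\eta_i.$$
In both cases, the largest value of $F$ in the bin drops by at most $C_1\eta_i$.

For each $z\in\mathcal Z$, fix an initial candidate within distance $\eta$ of $z$. Apply the preceding argument in every round to the at most four bins of these candidates. The total failure probability is at most $4\sum_i\rho_i/20\le\rho/5$. Outside this failure event, (1) and $\sum_i\eta_i\le C\eta$ show that each $z\in\mathcal Z$ has a final survivor $y_z$ with
$$J(y_z)\le J(z)+2L\eta,\qquad F(y_z)\ge F(z)-C\eta.$$
By (8) and Lemma 1, the final step gives $F-C_1\eta\le\underline F\le F$ on all survivors, except with probability at most $\rho/100$. Lemma 2 now gives (5) when $c$ is small enough. ∎

### 3.3 Proof of Theorem 3

We first define a base instance. Let $\delta=(\delta_1,\delta_2)\in[0,1]^2$ have independent coordinates. The coordinate $\delta_2$ is uniform, and $\delta_1$ has density $g(t)=6t(1-t)$ and distribution function $G$. Put
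$$h^0(x,\delta)=x_n-\delta_1,\qquad J(x)=-G(x_n).$$
Since $g\le3/2$ and $F=1$ on $\{x_n=0\}$, Assumptions 1–3 hold. Moreover, $F=1+J$. Write $\Pr_0$ and $\mathbb E_0$ for probability and expectation over runs on this instance.

Let $E$ be the event that the output satisfies $\int J\,d\mu\ge-\alpha-\varepsilon$. The first inequality of (6) gives $\Pr_0(E)\ge1-\rho$. Set
$$\zeta=\frac{3\varepsilon}{\min\{\alpha,1-\alpha\}}.$$

**Lemma 4.** *Consider an instance of the class with the same $J$ and with $F=1$ on $\{x_n=0\}$. If $F(x^*)\ge1+J(x^*)+\zeta$ for some $x^*$, then $E$ has probability at most $\rho$ on this instance.*

*Proof.* Put $v=1-F(x^*)$, so that $J(x^*)\le-v-\zeta$.

If $v\ge\alpha$, give $x^*$ the weight $\pi=\alpha/v\ge\alpha$, and put the rest at a point with $x_n=0$. If $v<\alpha$, give $x^*$ the weight $\pi=(1-\alpha)/(1-v)\ge1-\alpha$, and put the rest at a point with $x_n=1$, where $J=-1$.

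In both cases the measure is feasible and costs at most $-\alpha-\pi\zeta\le-\alpha-3\varepsilon$. Hence (6) forces $\int J\,d\mu\le-\alpha-2\varepsilon$, which excludes $E$. ∎

*Proof (Theorem 3).* We prove both bounds for the base instance. Each is trivial if the corresponding expectation is infinite.

**A. Draws.** Keep $h^0$ and $J$, and replace $g$ by the density
$$g_\lambda(t)=g(t)\big(1+\lambda(2t-1)\big),\qquad\lambda=16\zeta/3.$$
For small $\varepsilon$ we have $\lambda\le1/2$, so $g_\lambda\le9/4$ and the instance lies in the class. At $x_n=1/2$, the function $F$ increases by
$$\lambda\int_{1/2}^1g(t)(2t-1)\,dt=3\lambda/16=\zeta.$$
Thus Lemma 4 applies.

Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, we have $\operatorname{KL}(g,g_\lambda)\le\lambda^2$. Evaluations give identical answers on the two instances. The change-of-measure inequality for stopped samples [8, Lemma 1] states that the number $N$ of draws satisfies
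$$\mathbb E_0[N]\operatorname{KL}(g,g_\lambda)\ge\operatorname{kl}\big(\Pr\nolimits_0(E),\Pr\nolimits_\lambda(E)\big).$$
For $\rho\le1/8$, the right side is at least $\operatorname{kl}(1-\rho,\rho)\ge\frac12\ln(1/\rho)$. This proves the first bound.

**B. Hidden perturbations.** Now keep the law of $\delta$ and change $h$. Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $\psi=1$ on $[1/4,3/4]$. For a small constant $c_0=c_0(n,s)\le1/4$, put
$$\theta=4\zeta/c_0,\qquad r=\theta^{1/s},$$
and take $\varepsilon$ so small that $\theta\le1/2$.

Let $a$ range over the integer vectors with $0\le a_i<\lfloor1/r\rfloor$ for $i<n$ and $0\le a_n<\lfloor1/(2\theta)\rfloor$. Their number is $M\ge c\varepsilon^{-1-d}$. For a positive integer $R$ and an $R$-element set $B\subset\{0,\dots,2R-1\}$, define $h^{a,B}=h^0-\phi$, where
$$\phi(x,\delta)=c_0\theta\;\psi\Big(\frac{\delta_1-1/4}{\theta}-a_n\Big)\prod_{i<n}\psi\Big(\frac{x_i}r-a_i\Big)\sum_{j\in B}\psi(2R\delta_2-j).$$

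For small $c_0$, these instances lie in the class for all $R$ and $B$:

- The last sum lies in $[0,1]$. The Lipschitz constant of $\phi$ in $x$ is at most $C(n)c_0\theta/r\le C(n)c_0$. The Hölder constant of its derivatives of order $k$ is at most $C(n,s)c_0\theta r^{-s}=C(n,s)c_0$. Hence $L=2$ suffices.
- The map $\delta_1\mapsto\delta_1+\phi$ has derivative at least $1-c_0\|\psi'\|_\infty\ge1/2$. For fixed $x$ and $\delta_2$, the set $\{\delta_1:|h^{a,B}|\le t\}$ thus has length at most $4t$. Hence $\omega(t)\le6t$.
- Since $\phi\ge0$, we still have $F=1$ on $\{x_n=0\}$.

Take $x_i^*=r(a_i+\frac12)$ for $i<n$ and $x_n^*=\frac14+\theta(a_n+\frac12)$. Every scenario with $\delta_1\ge x_n^*$ still satisfies the constraint at $x^*$. So does every scenario with $\delta_1\in[x_n^*-c_0\theta,x_n^*)$ for which the last sum in $\phi$ equals 1. The latter condition has probability at least $1/4$, and $g\ge1$ on $[1/4,3/4]$. Therefore $F(x^*)$ increases by at least $c_0\theta/4=\zeta$, and Lemma 4 applies.

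**C. Evaluations.** The $M$ regions
$$U_a=\Big\{(x,\delta):\ a_i<\frac{x_i}{r}<a_i+1\ \ (i<n),\quad a_n<\frac{\delta_1-1/4}{\theta}<a_n+1\Big\}$$
are disjoint and do not depend on $R$ or $B$. Let $T$ be the expected number of evaluations on the base instance, and let $T_a$ count the evaluations in $U_a$. Choose $a$ with $\mathbb E_0T_a\le T/M$, and put $\nu=\lfloor2T/M\rfloor$. Markov's inequality gives
$$\Pr\nolimits_0\big(E\cap\{T_a\le\nu\}\big)\ge\tfrac12-\rho\ge\tfrac38.$$

Take $R=2\nu+1$, and choose $B$ uniformly at random, independently of everything else. Run the algorithm on $h^0$ and on $h^{a,B}$ with the same scenarios and internal randomness. An answer can differ only if $(x,\delta)\in U_a$ and $\lfloor2R\delta_2\rfloor\in B$.

Condition on a base run with $T_a\le\nu$. The two runs coincide if $B$ avoids a fixed set of at most $\nu$ indices. This has probability at least
$$\prod_{i=0}^{\nu-1}\frac{R-i}{2R-i}\ge3^{-\nu}.$$
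Averaging Lemma 4 over $B$ gives $\rho\ge\frac38\,3^{-\nu}$. Consequently,
$$T\ge\frac{M\nu}2\ge\frac M2\log_3\frac3{8\rho}\ge c\,\varepsilon^{-1-d}\ln\frac1\rho.$$
This proves the second bound. ∎

**Remark 2.** Parts B and C use a single law of $\delta$, and the perturbations vanish near every query that misses them. The evaluation bound therefore also holds when $\mathbb P$ is known and each evaluation returns all derivatives of $h$.

## 4 An Analytical Example

We bound the cost of the scheme of [11] from below. Suppose that, with $S$ uniform candidates and $N$ scenarios, it achieves (6) with probability at least $1-\rho$ on the class of Theorem 3. That theorem gives $N\ge c\varepsilon^{-2}\ln(1/\rho)$.

Now take the constraint $h^0$ of Section 3.3 and the cost $J(x)=\frac1n\sum_ix_i$. The optimal value is $0$, attained at the origin. A measure of cost at most $\varepsilon$ needs a candidate in $[0,n\varepsilon]^n$, so $S(n\varepsilon)^n\ge7/8$. Testing every candidate against every scenario therefore takes
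$$SN\ge c\,\varepsilon^{-(n+2)}\ln(1/\rho)$$
evaluations, whatever the smoothness $s$. The table compares the exponents of $1/\varepsilon$.

| $n$ | Scheme of [11], at least | Optimal, $s=1$ | Optimal, $s=2$ | Optimal, $s=4$ |
|---|---|---|---|---|
| 1 | 3 | 2 | 2 | 2 |
| 4 | 6 | 4 | 2.5 | 2 |
| 20 | 22 | 20 | 10.5 | 5.75 |

## 5 Conclusions

A multilevel estimate of the constraint coefficients makes the sample approximation of $P_\alpha$ exactly feasible with prescribed confidence, and attains the optimal cost exponent $\max\{2,1+(n-1)/s\}$. The Monte Carlo exponent 2 is attainable exactly when $s\ge n-1$. Two matters remain open.

- The bounds differ by logarithmic factors when $n=s+1$. They differ by at most one factor $\ln(1/\varepsilon)$ when $1<s<n-1$ and $\rho>\varepsilon$.
- The cost counts draws and evaluations only, and the constants grow with $n$. The linear program can have order $\varepsilon^{-n}$ columns even for large $s$, so reducing the arithmetic work needs further ideas.
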